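# Evidence Without Bad Local Maxima: Learning When, How Far, and Which Blocks to Adapt from One Prompt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Test-time training (TTT) must decide from one prompt whether to adapt, how far, and which parameter blocks to update. In the kernel regime, these decisions amount to choosing one prior variance per block. Maximizing the evidence is the natural way to choose them, but the objective is nonconcave and does not measure query risk. We prove that a logarithmic penalty makes this approach reliable for arbitrary block kernels. Under a Gaussian benchmark with $B$ unknown variances, *every* stationary point of the penalized evidence is nearly Bayes-optimal with high probability. A closed-form iteration reaches a point with the same guarantee in polynomial time. For $n$ i.i.d. prompt inputs and bounded signal-to-noise ratio, its query Bayes gap is $\widetilde O(B^2/n)$, without identifiability or eigenvalue-decay assumptions. We also determine, up to logarithms, the penalty weight at which bad local maxima disappear: it is of order $B$. The results apply to general Gaussian variance-component models observed once.

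## 1 Introduction

TTT updates a pretrained model on the data available at prediction time (Sun et al., 2020). Its accuracy depends on the length of the update and on the parameters that may move. A useful theory should show how to make these choices from the prompt, and how much is lost at the query by doing so.

Wakayama (2026) interprets kernel-regime TTT as Bayesian inference and studies the two choices separately. The horizon is selected by evidence, but the guarantee concerns the prompt-residual model, and the paper notes that it is not a query-risk theorem. The optimal subspace is characterized in terms of a task covariance that must be known.

We treat both choices as one estimation problem by giving each of $B$ blocks, such as attention heads, its own unknown prior variance. The difficulty is then computational. Grid search is exponential in $B$, local search on the evidence can stop at a poor solution, and a prompt supplies only one draw of the residual vector. We establish three claims.

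- **(C1)** After a logarithmic penalty is added, every stationary point of the evidence is nearly Bayes-optimal, for arbitrary block kernels (Thm. 4.1). An equally good point can be found in polynomial time (Prop. 3.2).
- **(C2)** The guarantee extends to a new query, with Bayes gap $\widetilde O(B^2/n)$ relative to an oracle that knows the task prior (Thm. 5.2).
- **(C3)** The required penalty weight is of order $B$, and the worst-case prompt-level cost of local maximization is of order $B^2$. Both statements are sharp up to logarithms (Thm. 6.1).

### 1.1 Related Work

**Evidence and variance components.** Evidence-based tuning goes back to MacKay (1992). Majorization algorithms converge to stationary points (Wipf and Nagarajan, 2008; Zhou et al., 2019), but the likelihood can be multimodal even in simple random-effects models (Gross et al., 2012). Chung et al. (2013) proposed the penalty used here, with a small weight, to avoid zero variance estimates.

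The closest landscape result is due to Zwiernik, Uhler and Richards (2017). For linear covariance models, they identify a region of concavity that contains the truth and the global maximizer with high probability. Their result needs a number of independent observations proportional to the dimension, which here would mean order $n$ independent tasks on the same inputs. We use one observation and control stationary points throughout the domain. To our knowledge, no earlier result does this for arbitrary kernels.

**Prediction with estimated hyperparameters.** Classical error expansions for plug-in predictors require regularity conditions (Das et al., 2004). Chen et al. (2022) analyze stochastic gradients for Gaussian-process hyperparameters under eigenvalue-decay assumptions. Aggregation of affine estimators (Bellec, 2018; see also Peng, 2026) gives a prompt-level cost of $\widetilde O(B)$ when applied to a grid of variances, but that grid has exponential size. Recent analyses of early stopping (Boncoraglio and Zdeborová, 2026; Buna et al., 2026) do not learn the geometry from the data.

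## 2 Setup: blocks, prompts, and the Bayes gap

We use the local linear model of Wakayama (2026). Block $b\in\{1,\dots,B\}$ has Jacobian features $\phi_b$, kernel $k_b(x,x')=\phi_b(x)^\top\phi_b(x')$, and prompt Gram matrix $K_b=\Phi_b\Phi_b^\top\in\mathbb R^{n\times n}$. The vector $r\in\mathbb R^n$ contains the residuals of the base predictor.

**Assumption 2.1 (Blockwise Gaussian benchmark).** Conditionally on the features,
$$r=\sum_b\Phi_b\theta_b^\star+\varepsilon,\qquad \theta_b^\star\sim\mathcal N(0,\tau_b^\star I),\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),$$
with all terms independent. The vector $\tau^\star\in[0,1]^B$ is unknown.

The bound $\tau_b^\star\le1$ fixes the scale of the features. The matrices $K_b$ may be singular, noncommuting, or linearly dependent.

Write $K_\tau=\sum_b\tau_bK_b$, $\Sigma_\tau=K_\tau+\sigma^2I$, and $\Sigma_\star=\Sigma_{\tau^\star}$. Let $k_\tau(x)=\sum_b\tau_b\Phi_b\phi_b(x)$. The prompt and query corrections are
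$$\hat f_\tau=K_\tau\Sigma_\tau^{-1}r,\qquad \hat h_\tau(x)=k_\tau(x)^\top\Sigma_\tau^{-1}r .$$
At $\tau=\tau^\star$ these are the Bayes corrections. Under squared loss, the excess query risk of a rule $\hat h$ is its *Bayes gap*
$$\mathcal G(\hat h)=\mathbb E\{\hat h(X)-\hat h_{\tau^\star}(X)\}^2 .$$

**TTT view.** Run gradient descent from zero on $\frac12\|r-\sum_b\Phi_b\theta_b\|^2$, with step $\eta\tau_b$ in block $b$ and $\eta\|K_\tau\|_{\rm op}\le1$. After $T$ steps, the query correction is
$$\eta\,k_\tau(x)^\top\sum_{t<T}(I-\eta K_\tau)^tr .$$
Averaging over $T$ with $\mathbb P(T>t)=(1+\eta\sigma^2)^{-t-1}$ gives exactly $\hat h_\tau(x)$. This is the discrete form of the time mixture in Wakayama (2026). Thus the scale of $\tau$ sets how far to adapt, its relative entries set which blocks move, and $\tau=0$ makes no update.

## 3 Penalized evidence and a stopping test

For $c>0$ and $\tau\in(0,2]^B$, define
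$$\mathcal E_c(\tau)=-\tfrac12\log\det\Sigma_\tau-\tfrac12r^\top\Sigma_\tau^{-1}r+c\sum_b\log\tau_b .$$
For the ordinary evidence, $c=0$, we use the domain $[0,2]^B$. Put
$$\gamma_b=\tau_b\operatorname{tr}(\Sigma_\tau^{-1}K_b),\qquad a_b=\tau_b\,r^\top\Sigma_\tau^{-1}K_b\Sigma_\tau^{-1}r,\qquad \Delta_b=\gamma_b-a_b .$$
Here $\gamma_b$ is MacKay's effective number of parameters in block $b$, and $a_b$ is the squared norm of the fitted block divided by $\tau_b$. Differentiation gives $\tau_b\partial_b\mathcal E_c=c-\Delta_b/2$.

**Definition 3.1 (Balanced point).** A vector $\tau\in(0,2]^B$ is *$c$-balanced* if $\Delta_b\le3c$ for every $b$, and $\Delta_b\ge c$ whenever $\tau_b\le1$.

A point is *stationary* if no feasible direction has positive derivative. Every stationary point, including every local maximum, is balanced. Balance can be checked from the prompt.

**Proposition 3.2 (Computing a balanced point).** *Start from $\tau=\mathbf 1$ and update all blocks simultaneously by*
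$$\tau_b\leftarrow\min\Bigl\{2,\ \tau_b\,\frac{c+\sqrt{c^2+\gamma_ba_b}}{\gamma_b}\Bigr\},\tag{1}$$
*with value $2$ if $\gamma_b=0$. A $c$-balanced point is reached after at most*
$$8c^{-2}(n+c)\bigl(n\log\Lambda+r^\top\Sigma_{\mathbf 1}^{-1}r+2cB\bigr)$$
*updates, for any $\Lambda\ge2+2\|\sum_bK_b\|_{\rm op}/\sigma^2$.*

This is a penalized version of the standard majorization update (Zhou et al., 2019). Each update costs $O(n^3+Bn^2)$ arithmetic operations. Since $\Sigma_{\mathbf 1}\succeq\Sigma_\star$, the quadratic form in the bound is at most a $\chi^2_n$ variable.

## 4 Does the penalized evidence have bad local maxima?

Let $m_1,\dots,m_n$ be the eigenvalues of $M_\tau=\Sigma_\star^{1/2}\Sigma_\tau^{-1}\Sigma_\star^{1/2}$. Define
$$\mathcal D(\tau)=\sum_{i=1}^n\min\{(m_i-1)^2,|m_i-1|\},\qquad \rho(\tau)=\max\Bigl\{1,\max_b\frac{\tau_b^\star}{\tau_b}\Bigr\}.$$
The first quantity is the total covariance mismatch. An error by a constant factor in every direction makes it of order $n$. The second is the largest factor by which a block variance is underestimated.

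**Theorem 4.1 (Every balanced point is good).** *Grant Assumption 2.1. Fix $\delta\in(0,1)$ and $\Lambda\ge2+2\|\sum_bK_b\|_{\rm op}/\sigma^2$, and set*
$$\xi=B\log(22n\Lambda^3)+\log(3/\delta).$$
*If $c\ge28\xi$, then with probability at least $1-\delta$, every $c$-balanced $\tau$ satisfies*
$$\mathcal D(\tau)\le8cB,\qquad \rho(\tau)\le8B,\qquad \|\hat f_\tau-\hat f_{\tau^\star}\|^2\le8\sigma^2cB .$$

With $c=28\xi$, the squared distance to the Bayes correction is $\widetilde O(\sigma^2B^2/n)$ per prompt example. The kernels enter only through $\log\Lambda$. The bound on $\mathcal D$ also covers unknown noise: treat $\sigma^2$ as a lower bound and add a block proportional to $I$.

**Why the penalty works.** Put $z=\Sigma_\star^{-1/2}r\sim\mathcal N(0,I)$. Since $\sum_b(\tau_b-\tau_b^\star)K_b=\Sigma_\tau-\Sigma_\star$,
$$W(\tau):=\sum_b\Bigl(1-\frac{\tau_b^\star}{\tau_b}\Bigr)\Delta_b=z^\top M_\tau(M_\tau-I)z-\operatorname{tr}(M_\tau-I).\tag{2}$$
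This is twice the derivative of the ordinary evidence toward $\tau^\star$. Its mean is $\|M_\tau-I\|_F^2$, so on average the evidence always increases toward the truth. A data-dependent $\tau$ can reverse this sign by underestimating variance in directions where $z$ happens to be small. We show that the reversal is at most of order $\xi\rho(\tau)$. The derivative of the penalty toward $\tau^\star$ grows like $c\rho(\tau)$, which cancels it.

The same argument can learn directions inside a block and tolerates departures from the benchmark.

**Proposition 4.2 (Extensions).** *Each statement holds with probability at least $1-\delta$.*

*(a) Matrix-valued priors. Let $\mathcal V$ be a $p$-dimensional space of symmetric $\nu\times\nu$ matrices containing $I$. Let $\mathcal K$ be a linear map from $\mathcal V$ to symmetric $n\times n$ matrices that preserves positive semidefiniteness. Set $\Sigma_D=\sigma^2I+\mathcal K(D)$ and $\Lambda=2+2\|\mathcal K(I)\|_{\rm op}/\sigma^2$. Suppose $r\sim\mathcal N(0,\Sigma_{D^\star})$, where $D^\star\in\mathcal V$ and $0\preceq D^\star\preceq I$. Use the penalty $c\log\det D$, with $c\ge C\{p\log(n\Lambda)+\log(3/\delta)\}$ for a universal $C$. Then every stationary point on $\{D\in\mathcal V:0\prec D\preceq2I\}$ has $\mathcal D\le8c\nu$.*

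*(b) Non-Gaussian, misspecified residuals. Let $r$ be a linear image of independent, centered, unit-variance variables with sub-Gaussian norms at most $s$. Suppose that, for some $\tau^\star\in[0,1]^B$, the matrix $S=\Sigma_\star^{-1/2}\operatorname{Cov}(r)\Sigma_\star^{-1/2}$ satisfies $\|S-I\|_{\rm op}\le1/4$. If $c\ge C_s\xi$, where $C_s$ depends only on $s$, then every balanced point has $\mathcal D\le16cB+8\|S-I\|_F^2$.*

For a Transformer value matrix with inputs $m_i$ and upstream gradients $\beta_i$, part (a) applies to $\mathcal K(D)_{ij}=(m_i^\top Dm_j)(\beta_i^\top\beta_j)$. The matrix $D$ then weights the input directions along which the head adapts.

> **Takeaway (C1): local search suffices.** With the penalty, any optimizer may stop as soon as it passes the balance test. It does not need to find the global maximum.

## 5 From prompt evidence to query risk

Theorem 4.1 concerns the observed inputs. To control a new query, we need to relate it to the prompt.

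**Assumption 5.1 (Random design).** The kernels are fixed, and $X_1,\dots,X_n,X$ are i.i.d. and independent of $(\theta^\star,\varepsilon)$. For some $\kappa\ge1$, $\sup_x\sum_bk_b(x,x)\le\kappa\sigma^2$.

**Theorem 5.2 (End-to-end query guarantee).** *Grant Assumptions 2.1 and 5.1, and set $c=400B\log(6n\kappa)$. Let $\hat\tau$ be any measurable choice of a $c$-balanced point from the prompt. For a universal constant $C$,*
$$\mathcal G(\hat h_{\hat\tau})\le\frac{C\sigma^2\kappa^3B^2\log^3(6n\kappa)}{n}.$$

The same $n$ examples are used for tuning and prediction. The bound does not involve the input distribution, the parameter count, or the effective dimension. Because the comparison is with the Bayes predictor, it also holds against no adaptation and against every horizon and query-dependent subspace, including those chosen with knowledge of $\tau^\star$.

**Proposition 5.3 (Lower bound for all rules).** *For $1\le B\le n$, there are kernels and an input distribution satisfying Assumption 5.1 with $\kappa=1$ such that*
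$$\inf_{\hat h}\sup_{\tau^\star\in[0,1]^B}\mathcal G(\hat h)\ge c_0\sigma^2B/n,$$
*where $c_0>0$ is universal.*

> **Takeaway (C2): tuning transfers to the query.** Iteration (1) chooses the amount and location of adaptation jointly. Its query Bayes gap has the optimal dependence on $n$, up to logarithms.

## 6 Necessity of the penalty

A penalty of constant weight would give a better dependence on $B$ if it were sufficient. It is not.

**Theorem 6.1 (The threshold is of order $B$).** *For infinitely many $B$, there are two instances of Assumption 2.1, with $\sigma=1$, diagonal kernels, and $n,\Lambda\le B^{17}$, for which the following hold with probability at least $0.9$.*

*(a) In the first, $n\ge B^{12}$. For every $0\le c\le B/(400\log B)$, the objective $\mathcal E_c$ has a local maximum with $\|\hat f_\tau-\hat f_{\tau^\star}\|^2\ge n/25$.*

*(b) In the second, for every $c\ge B/(400\log B)$, every stationary point has $\|\hat f_\tau-\hat f_{\tau^\star}\|^2\ge B^2/(800\log B)$.*

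On such instances, Theorem 4.1 gives squared error $O(B^2\log B)$ with $c$ of order $B\log B$. Both its penalty weight and its error bound are therefore optimal up to a factor of order $\log^2B$. Part (a) includes ordinary evidence maximization in a correctly specified model.

> **Takeaway (C3): the penalty must grow with the number of blocks.** Below the threshold, a local maximum can have constant error per example. Above it, all stationary points are good.

## 7 Discussion

In the blockwise Gaussian benchmark, the choices of when, how far, and which blocks to adapt can be made from one prompt, in polynomial time, with a guarantee at the query.

**Novelty boundary.** The Bayesian reading of TTT, the form of the penalty, and the majorization method are prior work. Using a logarithmic barrier to cancel a term proportional to a comparator ratio has a counterpart in online portfolio selection (Luo et al., 2018). Our comparison of deleted and noisy labels follows the coordinatewise channel comparisons of Polyanskiy and Wu (2017). The new results are the single-observation landscape theorem, its threshold, and its transfer to query risk.

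**Scope and future directions.** A factor of $B$ separates Theorem 5.2 from Proposition 5.3. Theorem 6.1 shows that a prompt-level guarantee for all local maxima of $\mathcal E_c$ must lose this factor. We do not know whether another polynomial-time method avoids it. The analysis remains in the kernel regime, and the query theorem requires features that do not change with the tuning examples. The constants and the power of $\kappa$ are not optimized, and we report no experiments.

## A Roadmap and tools

Appendix B gives the proofs in the order of the main text. By rescaling residuals and kernels, we assume $\sigma=1$. We use two published inequalities throughout.

**Gaussian quadratic forms** (Bellec, 2018, Lemma 3.1). For symmetric $Q$, standard Gaussian $z$, and $t>0$,
$$\mathbb P\{z^\top Qz-\operatorname{tr}Q>2\sqrt t\|Q\|_F+2t\|Q\|_{\rm op}\}\le e^{-t}.\tag{3}$$
In particular, for any matrix $H$, with probability at least $1-e^{-t}$,
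$$\|Hz\|^2\le2\|H\|_F^2+3t\|H\|_{\rm op}^2.\tag{4}$$

**Matrix tails** (a special case of Tropp, 2012, Theorem 3.6). If independent symmetric $N\times N$ matrices $Y_i$ satisfy $\mathbb Ee^{Y_i}\preceq I$, then
$$\mathbb P\Bigl\{\lambda_{\max}\Bigl(\sum_iY_i\Bigr)\ge t\Bigr\}\le Ne^{-t}.\tag{5}$$

We also use
$$\tfrac12(1+e^{-u})\le e^{-u/4},\qquad0\le u\le1.\tag{6}$$
This holds because $e^{u/4}(1+e^{-u})/2$ is convex and is at most one at both endpoints.

## B Proofs (in main-text order)

### B.1 Proof of Proposition 3.2

Let $F=-2\mathcal E_c$, and multiply each $\tau_b$ by $e^{u_b}$. By concavity, the log-determinant increases by at most $\sum_b\gamma_b(e^{u_b}-1)$. Also,
$$r^\top\Sigma_\tau^{-1}r=\min_\theta\Bigl\{\Bigl\|r-\sum_b\Phi_b\theta_b\Bigr\|^2+\sum_b\frac{\|\theta_b\|^2}{\tau_b}\Bigr\}.$$
Keeping the old minimizer shows that this term increases by at most $\sum_ba_b(e^{-u_b}-1)$. Thus $F$ increases by at most $\sum_b\psi_b(u_b)$, where
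$$\psi_b(u)=\gamma_b(e^u-1)+a_b(e^{-u}-1)-2cu .$$
Update (1) minimizes each $\psi_b$ subject to $\tau_be^u\le2$, and $\psi_b(0)=0$.

Suppose $\tau$ is not balanced, and put $u=c/\{4(n+c)\}$. If $\Delta_b>3c$, consider the move $-u$. If $\Delta_b<c$ and $\tau_b\le1$, consider the move $u$. Each move is feasible. Substituting the corresponding bound on $a_b$ and using $\gamma_b\le n$, the value of $\psi_b$ is in both cases at most
$$\gamma_b(e^u+e^{-u}-2)-cu\le2nu^2-cu\le-\frac{c^2}{8(n+c)}.$$
Finally, $F(\mathbf 1)\le n\log\Lambda+r^\top\Sigma_{\mathbf 1}^{-1}r$ and $F\ge-2cB$. ∎

### B.2 Proofs for Section 4

Define $V(\tau)=z^\top(M_\tau-I)z-\operatorname{tr}(M_\tau-I)$.

**Lemma B.1 (Uniform lower bounds).** *With probability at least $1-\delta$, for all $\tau\in(0,2]^B$,*
$$W\ge\tfrac12\mathcal D-14\rho\xi,\qquad V\ge-\tfrac14\mathcal D-8\rho\xi .$$

*Proof.* First fix $\tau$ and write $M=M_\tau$. Since $\Sigma_\star\preceq\rho\Sigma_\tau$, we have $0\prec M\preceq\rho I$. Consequently,
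$$\|M-I\|_{\rm op}\le\rho,\qquad\|M-I\|_F^2\le\rho\mathcal D .$$
Let $Q$ have the eigenvectors of $M$ and eigenvalues $(m_i-1)\min\{m_i,2\}$. Then
$$Q\preceq M(M-I),\quad\operatorname{tr}Q-\operatorname{tr}(M-I)=\mathcal D,\quad\|Q\|_F^2\le4\rho\mathcal D,\quad\|Q\|_{\rm op}\le2\rho .$$
Apply (3) to $-Q$ and to $I-M$. Each of the following fails with probability at most $e^{-\xi}$:
$$W\ge\mathcal D-4\sqrt{\xi\rho\mathcal D}-4\rho\xi\ge\tfrac12\mathcal D-12\rho\xi,$$
$$V\ge-2\sqrt{\xi\rho\mathcal D}-2\rho\xi\ge-\tfrac14\mathcal D-6\rho\xi .$$

Set $\epsilon=1/\lceil10n\Lambda^3\rceil$ and $\mathcal T=\{\epsilon,2\epsilon,\dots,2\}^B$. Then $|\mathcal T|\le(22n\Lambda^3)^B$. By a union bound, with probability at least $1-\delta$, both inequalities hold on $\mathcal T$ and $\|z\|^2\le2n+3\xi$.

Round an arbitrary $\tau$ upward to $\tau'\in\mathcal T$, so that $\rho(\tau')\le\rho(\tau)$. All the covariances lie between $I$ and $\Lambda I$, and $\|\Sigma_\tau-\Sigma_{\tau'}\|_{\rm op}\le\epsilon\Lambda$. Hence $\|M_\tau-M_{\tau'}\|_{\rm op}\le\epsilon\Lambda^2$. Each of $W$ and $V$ changes by at most
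$$\epsilon\Lambda^3(3\|z\|^2+n)\le0.7+0.9\xi .$$
The scalar function defining $\mathcal D$ is $2$-Lipschitz, so Weyl's inequality gives
$$|\mathcal D(\tau)-\mathcal D(\tau')|\le2n\epsilon\Lambda^2\le0.1.\tag{7}$$
The total rounding error in either inequality is at most $2\xi\le2\rho\xi$. ∎

*Proof of Theorem 4.1.* Let $\tau$ be balanced. If $\tau_b\ge\tau_b^\star$, term $b$ in (2) is at most $3c$. Otherwise $\tau_b<\tau_b^\star\le1$, so $\Delta_b\ge c$ and the term is at most $-c(\tau_b^\star/\tau_b-1)$. Therefore
$$W\le3cB-c(\rho-1).\tag{8}$$
Combining (8) with Lemma B.1 and $14\xi\le c/2$ gives
$$\mathcal D+c\rho\le6cB+2c\le8cB .$$
This proves the first two claims. For the third, $\hat f_\tau-\hat f_{\tau^\star}=\Sigma_\star^{-1/2}(I-M_\tau)z$ and $\Sigma_\star\succeq I$. Thus
$$\|\hat f_\tau-\hat f_{\tau^\star}\|^2\le\|(M_\tau-I)z\|^2=W-V\le3cB+2cB+\tfrac{64}{28}cB\le8cB.\qquad∎$$

*Proof of Proposition 4.2.* (a) Set $\rho=\max\{1,\lambda_{\max}(D^{-1}D^\star)\}$. Positivity of $\mathcal K$ gives $\Sigma_{D^\star}\preceq\rho\Sigma_D$.

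Take an operator-norm $\epsilon/2$-net of the domain of size at most $(1+8/\epsilon)^p$, and shift it by $\epsilon I/2$. Every $D$ then has a net point $D'$ with $D\preceq D'\preceq D+\epsilon I$. The proof of Lemma B.1 applies with $\xi=p\log(1+8/\epsilon)+\log(3/\delta)$ and with $W$ defined by the right side of (2). Stationarity in the direction $D^\star-D$ gives
$$W\le2c\operatorname{tr}(I-D^{-1}D^\star)\le2c(\nu+1-\rho).$$
For $c\ge7\xi$, it follows that $\mathcal D\le4c(\nu+1)\le8c\nu$.

(b) Now $z=\Sigma_\star^{-1/2}r$ has covariance $S$. In the eigenbasis of $M$, mode $i$ contributes
$$(m_i-1)\bigl(\min\{m_i,2\}S_{ii}-1\bigr)$$
to the mean of $z^\top Qz-\operatorname{tr}(M-I)$. This is at least $(m_i-1)/2$ if $m_i>2$. Otherwise it is at least $\frac12(m_i-1)^2-2(S_{ii}-1)^2$. The mean is therefore at least $\mathcal D/2-2\|S-I\|_F^2$.

Since $\|S\|_{\rm op}\le5/4$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
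$$|z^\top Qz-\operatorname{tr}(QS)|\le Cs^2\bigl(\sqrt t\|Q\|_F+t\|Q\|_{\rm op}\bigr)$$
with probability at least $1-2e^{-t}$, for any symmetric $Q$. Take $t=\xi+\log2$, and use the same grid and $\|z\|^2\le Cs^2(n+\xi)$. Uniformly in $\tau$,
$$W\ge\tfrac14\mathcal D-2\|S-I\|_F^2-C_s\rho\xi .$$
Combine this with (8). ∎

### B.3 Proofs for Section 5

Fix $2n$ inputs. In this subsection, $K_\tau$ denotes their Gram matrix. Under $\mathbb P_\tau$, let $f\sim\mathcal N(0,K_\tau)$. For weights $w\in[0,1]^{2n}$, consider the observations $\sqrt{w_i}f_i+\varepsilon_i$. Let $\mathrm{KL}_\tau(w)$ be the divergence $\mathrm{KL}(\mathbb P_{\tau^\star}\|\mathbb P_\tau)$ between their laws.

For any such observations, let $\mu_\tau$ and $\Gamma_\tau$ be the posterior mean and covariance of $f$ under $\mathbb P_\tau$. If $K_{\tau'}\preceq\rho K_\tau$ with $\rho\ge1$, then
$$\Gamma_{\tau'}+\operatorname{Cov}_{\tau'}(\mu_\tau-\mu_{\tau'})=\operatorname{Cov}_{\tau'}(f-\mu_\tau)\preceq\rho\Gamma_\tau.\tag{9}$$
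The equality is orthogonality of conditional expectation. The inequality holds because $f-\mu_\tau$ is linear in $(f,\varepsilon)$.

**Lemma B.2 (A random half retains the mismatch).** *Fix $\tau\in(0,2]^B$, and let the $w_i$ be independent Bernoulli$(1/2)$ variables. With probability at least $1-e^{-t}$,*
$$\mathrm{KL}_\tau(\mathbf 1)\le144\kappa^2\bigl[\mathrm{KL}_\tau(w)+\{\rho(\tau)+\log(1+2\kappa)\}t\bigr].$$

*Proof.* Fix all weights except $w_i$. Given the other observations, let $s$ and $s_\star$ be the conditional variances of $f_i$ under $\tau$ and $\tau^\star$. Let $d$ be the mean squared difference of the conditional means under $\tau^\star$. Then $s\le2\kappa$, and (9) gives $d+s_\star\le\rho s$.

By the chain rule, increasing $w_i$ from $0$ to $v$ increases the divergence by
$$J(v)=\tfrac12\bigl[\alpha d+\psi\{1+\alpha(s_\star-s)\}\bigr],\qquad \alpha=\frac{v}{1+vs},\qquad\psi(u)=u-1-\log u .$$
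This expression is nonnegative and convex in $\alpha$, and vanishes at $\alpha=0$. For $v_0=1/(12\kappa)$, it follows that
$$J(v_0)\le v_0(1+s)J(1)\le J(1)/4 .$$
Moreover,
$$2J(1)=\frac{1+d+s_\star}{1+s}-1+\log\frac{1+s}{1+s_\star}\le\rho+\log(1+2\kappa)=:\lambda^{-1}.$$
By (6), $\frac12(1+e^{-\lambda J(1)})\le e^{-\lambda J(v_0)}$. Replacing the random weights by $v_0$ one at a time gives
$$\mathbb E_we^{-\lambda\mathrm{KL}_\tau(w)}\le e^{-\lambda\mathrm{KL}_\tau(v_0\mathbf 1)}.$$
Markov's inequality yields $\mathrm{KL}_\tau(v_0\mathbf 1)\le\mathrm{KL}_\tau(w)+t/\lambda$ with the stated probability.

It remains to compare the two noise levels. Put $E=K_{\tau^\star}-K_\tau$. Taylor's formula for the log-determinant gives
$$\mathrm{KL}_\tau(v\mathbf 1)=\tfrac12\int_0^1(1-u)\operatorname{tr}\bigl[\{(K_\tau+uE+v^{-1}I)^{-1}E\}^2\bigr]\,du .$$
The inverse at $v=v_0$ dominates $v_0$ times the inverse at $v=1$. The map $P\mapsto\operatorname{tr}(PEPE)$ is increasing on positive semidefinite matrices. Hence $\mathrm{KL}_\tau(v_0\mathbf 1)\ge v_0^2\mathrm{KL}_\tau(\mathbf 1)$. ∎

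**Lemma B.3 (Uniform posterior covariance).** *For the same random weights and $t\ge1$, with probability at least $1-2ne^{-t}$, every $\tau\in[0,2]^B$ satisfies $\|\Gamma_\tau\|_{\rm op}\le8\kappa t$.*

*Proof.* By (9), it suffices to treat $\tau=2\cdot\mathbf 1$. Write its Gram matrix as $UU^\top$, with rows $u_i^\top\in\mathbb R^{2n}$ satisfying $\|u_i\|^2\le2\kappa$. By (6), the matrices $Y_i=(\frac14-w_i)u_iu_i^\top/(2\kappa)$ satisfy $\mathbb Ee^{Y_i}\preceq I$. Thus (5) gives
$$U^\top U\preceq4\sum_iw_iu_iu_i^\top+8\kappa tI\preceq8\kappa t\Bigl(I+\sum_iw_iu_iu_i^\top\Bigr).$$
The posterior covariance is $U(I+\sum_iw_iu_iu_i^\top)^{-1}U^\top$, which proves the claim. ∎

*Proof of Theorem 5.2.* Set $\Lambda=6n\kappa$, $L=\log\Lambda$, and $\delta=\Lambda^{-8}$. Then $\xi\le14BL$ and $c\ge28\xi$. Also, $\Lambda\ge2+2\|\sum_bK_b\|_{\rm op}$ on any $2n$ inputs.

Draw $2n$ i.i.d. inputs, and use a uniformly random $n$-subset $A$, in random order, as the prompt. Conditionally on the inputs and $A$, the whitened prompt residual $z$ is standard Gaussian. Write
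$$\bigl(\hat h_\tau(X_i)-\hat h_{\tau^\star}(X_i)\bigr)_{i\notin A}=H_\tau z .$$
Then $\mathcal G(\hat h_{\hat\tau})=n^{-1}\mathbb E\|H_{\hat\tau}z\|^2$.

The indicator $\mathbf 1_A$ is a Bernoulli vector conditioned on an event of probability at least $1/(2n+1)$. The two preceding lemmas therefore apply to it with failure probabilities multiplied by $2n+1$. Let $\mathcal T$ be the grid from Lemma B.1. Outside an event of probability $4\delta$, the following all hold:

1. The conclusions of Theorem 4.1 hold on the prompt.
2. For every $\tau$, $\|\Gamma_\tau\|_{\rm op}\le C\kappa L$.
3. Lemma B.2 holds for all $\tau\in\mathcal T$, with $t=\xi+\log(2n+1)\le CBL$.
4. Inequality (4) holds for all $H_\tau$ with $\tau\in\mathcal T$, with $t=\xi$.

Round $\hat\tau$ upward to $\tau\in\mathcal T$. By item 1 and (7), $\rho(\tau)\le8B$ and $\mathcal D(\tau)\le8cB+1$.

For $m\ge1/2$, we have $\psi(m)\le\min\{(m-1)^2,|m-1|\}$. For $1/\Lambda\le m<1/2$, we have $\psi(m)\le4L(m-1)^2$. Hence
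$$\mathrm{KL}_\tau(\mathbf 1_A)=\tfrac12\sum_i\psi(m_i)\le2L\mathcal D(\tau)\le CB^2L^2 .$$
Item 3 now gives $\mathrm{KL}_\tau(\mathbf 1)\le C\kappa^2B^2L^2$.

Apply the chain rule to the labels outside $A$, and keep only the mean term of the conditional Gaussian divergence. This gives
$$\|H_\tau\|_F^2\le2(1+\|\Gamma_\tau\|_{\rm op})\,\mathrm{KL}_\tau(\mathbf 1)\le C\kappa^3B^2L^3 .$$
By (9), $\|H_\tau\|_{\rm op}^2\le\rho(\tau)\|\Gamma_\tau\|_{\rm op}\le C\kappa BL$. Item 4 therefore yields $\|H_\tau z\|^2\le C\kappa^3B^2L^3$.

It remains to bound the rounding error and the exceptional event. The formula for $\hat h_\tau$ gives, deterministically,
$$\|H_{\hat\tau}-H_\tau\|_{\rm op}\le2\epsilon\Lambda^3\le\frac1{5n},\qquad\|H_{\hat\tau}\|_{\rm op}\le2\Lambda^{3/2}.$$
Thus $\mathbb E\|(H_{\hat\tau}-H_\tau)z\|^2\le1$. By Cauchy–Schwarz and $\mathbb E\|z\|^4\le3n^2$, the exceptional event contributes at most $4\Lambda^3\sqrt{3n^2\cdot4\delta}\le3$ to $\mathbb E\|H_{\hat\tau}z\|^2$. Dividing by $n$ completes the proof. ∎

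*Proof of Proposition 5.3.* Put $q=\lfloor n/B\rfloor$. Let the inputs be uniform on $Bq$ atoms, divided into $B$ groups of size $q$. Set $k_b(x,x')=1$ if $x=x'$ belongs to group $b$, and zero otherwise. Draw $\tau^\star$ uniformly from $\{0,u\}^B$, where $u=1/(120\sqrt q)$.

Fix a query atom in group $b$ and all other coordinates of $\tau^\star$. Let $P_0,P_1$ be the prompt laws for $\tau_b^\star=0,u$. An atom observed $t$ times contributes $\{tu-\log(1+tu)\}/2\le t^2u^2/4$ to $\mathrm{KL}(P_1\|P_0)$. Since $1\le n/(Bq)<2$, we have $\mathbb Et^2\le6$. Pinsker's inequality then gives $\mathrm{TV}(P_0,P_1)\le1/120$.

The query atom appears exactly once with probability at least $1/16$. Under $P_0$, it appears once and has residual of magnitude at least one with probability at least $1/60$. On that event, the two Bayes predictions differ by at least $u/2$. For any rule, the sum of its two gaps is therefore at least
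$$\tfrac12(u/2)^2\bigl(\tfrac1{60}-\tfrac1{120}\bigr).$$
Average over the fixed variables and use $1/q\ge B/n$. ∎

### B.4 Proof of Theorem 6.1

For diagonal kernels, put $v_i=(\Sigma_\tau)_{ii}$. Then
$$\Delta_b=\sum_i\frac{\tau_b(K_b)_{ii}}{v_i}\Bigl(1-\frac{r_i^2}{v_i}\Bigr).\tag{10}$$

**Part (a): construction.** The instance has one true block. Its other blocks can be set so that the true block is judged mainly on a few unusually small residuals.

Let $\ell$ be a large multiple of $8$, and put $q=2^{\ell/8}$ and $G=q^{12}$. There is a block $0$ and a *switch block* for each $(a,j,s)\in[q]\times[\ell]\times\{0,1\}$. Each switch block has its own $G$ *signal coordinates* and $G$ *null coordinates*. There is also one *probe coordinate* for each $(a,\omega)\in[q]\times\{0,1\}^\ell$.

The nonzero diagonal entries are as follows.

| Kernel | Signal coordinates | Null coordinates | Probe coordinates |
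|---|---|---|---|
| $K_0$ | $99$ on all | none | $q^{14}$ on all |
| $K_{(a,j,s)}$ | $1$ on its own | $q^{16}$ on its own | $q^{15}$ on $(a,\omega)$ with $\omega_j\ne s$ |

Set $\tau_0^\star=1$ and all other true variances to zero. Then $B=2\ell q+1$ and $n=4\ell q^{13}+q^9$, and we may take $\Lambda=2+2q^{16}$. For large $\ell$, these satisfy the stated size bounds, and $B/(400\log B)\le q/15$.

With probability tending to one, the following hold:

- The mean of $r_i^2$ lies in $[90,110]$ on every signal group and in $[0.9,1.1]$ on every null group.
- Every probe has $r_i^2\le q^{15}/2$.
- For each $a$, some probe $(a,\omega^a)$ has $r_i^2\le1$.

The first two statements follow from (3) and a union bound. For the third, each of the $q^8$ independent probes with index $a$ qualifies with probability at least $q^{-7}/3$. The failure probability is thus at most $qe^{-q/3}$.

Call $(a,j,s)$ *on* if $s=\omega_j^a$, and *off* otherwise. Let $R$ be the part of the domain where
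$$\tau_0\le q^{-14},\qquad\tau_b\le q^{-16}\ \ (b\text{ off}),\qquad\tau_b\ge\tfrac12\ \ (b\text{ on}).\tag{11}$$
The selected probe $(a,\omega^a)$ meets only block $0$ and $\ell$ off blocks. Every other probe meets an on block. Throughout $R$, all probes therefore satisfy $r_i^2\le v_i$ and contribute nonnegatively to (10).

**Part (a): boundary derivatives.** Let $0\le c\le q/15$. We examine each equality case in (11), for large $\ell$.

1. Suppose an on block has $\tau_b=1/2$. On its signal group, $v_i\le2$, so that group contributes at most $\frac G4(1-45)=-11G$ to (10). Its other coordinates contribute at most $G+q^8$. Hence $\Delta_b<0\le2c$.

2. Suppose an off block has $\tau_b=q^{-16}$. Its null group contributes at least $\frac G2(1-0.55)$, and its signal group at least $-110Gq^{-16}$. Hence $\Delta_b\ge G/5>2c$.

3. Suppose $\tau_0=q^{-14}$. Each selected probe has $2\le v_i\le2+\ell/q\le3$ and contributes at least $1/6$. The signal groups together contribute at least $-99q^{-14}\cdot110G\cdot2\ell q=-21780\,\ell/q$. Hence $\Delta_0\ge q/7>2c$.

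Since $\tau_b\partial_b\mathcal E_c=c-\Delta_b/2$, the objective strictly increases on moving into $R$ from any of these faces. It attains its maximum on $R$, by compactness if $c=0$ and because it tends to $-\infty$ as any $\tau_b\to0$ if $c>0$. The maximizer lies on none of the faces in (11), so it is a local maximum on the full domain.

The null groups of the on blocks contain $\ell qG\ge n/5$ coordinates. There the Bayes correction is zero, while $|(\hat f_\tau)_i|\ge|r_i|/2$. The squared error is at least $0.9\,\ell qG/4\ge n/25$.

**Part (b).** Let the $K_b$ be coordinate projectors onto $B$ disjoint groups of size $G=B^2$, and let $\tau^\star=0$. Put $u=4\sqrt{\log B}/B$. By (3), with probability tending to one, the mean squared residual in every group lies in $[1-u,1+u]$.

Write $p_b=\tau_b/(1+\tau_b)$. Equation (10) gives $\Delta_b\le Gp_b(p_b+u)$. At a stationary point, either $p_b=2/3$ or $\Delta_b=2c$. In the second case, $Gu^2=16\log B<c$ for large $B$, which forces $p_b>u$ and then $Gp_b^2\ge c$. Consequently,
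$$\|\hat f_\tau-\hat f_{\tau^\star}\|^2\ge\tfrac12\sum_bGp_b^2\ge\tfrac B2\min\{c,4G/9\}\ge\frac{B^2}{800\log B}.\qquad∎$$
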